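# The Exact Adaptivity Gain of Target Acquisition under Measurement Dependent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target hidden in one of $M$ locations is sought by probing groups of locations, under Gaussian noise whose variance is proportional to the size of the group. Lalitha, Ronquillo and Javidi stated a lower bound on the adaptivity gain, the saving in the expected number of measurements when probes may depend on past observations. We determine this gain to first order, with a remainder bound valid at all noise levels. The answer is given by a mean completion time scheduling problem. It shows that the freedom to stop early raises the capacity of non-adaptive search at every noise level, by a factor that tends to two as the noise grows. In particular, the earlier bound does not hold against variable length non-adaptive strategies. For a widening search region we also find the second-order term of the gain and the asymptotic ratio of the two optimal search times.

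## I. Introduction

A target occupies one of $M=B/\delta$ cells of width $\delta$ in a region of width $B$. At time $n$ an agent probes a set $S_n$ of cells and observes
$$Y_n=\mathbf 1\{W\in S_n\}+Z_n,\qquad Z_n\sim\mathcal N(0,|S_n|\delta\sigma^2), \tag{1}$$
where $W$ is the target's cell. The agent must identify $W$ with error probability at most $\epsilon$, using a small expected number $\mathbb E\tau$ of measurements.

Write $L=\ln M$ and $V=B\sigma^2$. Let $I(p,s)$ be the mutual information between $X\sim\mathrm{Bern}(p)$ and $X+\mathcal N(0,s)$, and let
$$C(x)=\max_{0\le p\le1}I(p,px).$$
The main theorem of Lalitha, Ronquillo and Javidi [1] bounds the adaptivity gain from below. It compares a two-stage adaptive strategy with the converse
$$\mathbb E\tau\ge\frac{(1-\epsilon)L-h(\epsilon)}{C(V)}, \tag{2}$$
where $h$ is the binary entropy. This converse is stated for all non-adaptive strategies, including those with a random stopping time. Its proof applies Fano's inequality at a deterministic time.

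The distinction matters at first order. A predetermined sequence of probes can concentrate on some locations early, with little noise, and on the others later. An agent who may stop then pays the mean of the resulting completion times, rather than their maximum. We show that optimizing this effect gives the exact answer.

### A. Our Contributions

We define a scheduling problem with value $\Gamma(x)$ and prove matching converse and achievability bounds in terms of it. Theorem 1 gives the adaptivity gain within $O((1+V)\sqrt L\ln L)$, simultaneously for all $B$, $\delta$ and $\sigma^2$.

For fixed $B$, the non-adaptive target acquisition capacity is $1/\Gamma(V)$, which strictly exceeds $C(V)$ for every $V>0$. Theorem 2 evaluates $\Gamma$ to second order at high noise.

For fixed $\delta$ and $B\to\infty$, Theorem 3 shows that the gain is
$$(1-\epsilon)^2B\sigma^2\left(L+\sqrt{2L\ln L}+o(\sqrt L)\right).$$

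The closest earlier work besides [1] is that of Kaspi, Shayevitz and Javidi [2]. For binary noise, they found the adaptive capacity and the fixed length non-adaptive capacity, which is the analogue of $C(V)$. Chiu and Javidi [3] attained the adaptive capacity with low complexity. Zhou and Hero [4] studied second-order terms for fixed length search. They also showed that predetermined probes with random stopping achieve the analogue of the rate $C(V)/(1-\epsilon)$. To our knowledge no larger rate was known for such strategies. In model (1) we exceed it and identify the optimum.

### B. Applications

The two applications proposed in [1] correspond to the two asymptotic regimes.

**Example 1** (Beam alignment). Here $B$ is fixed and $\delta\to0$. Even if the beam patterns must be stored in advance, the option to end training early increases the acquisition rate.

**Example 2** (Spectrum sensing). Here $\delta$ is fixed and $B\to\infty$. One preliminary test followed by a scan of single subbands is second-order optimal among non-adaptive strategies. Adaptive sensing is faster by a factor asymptotic to $\frac{1-\epsilon}{2}\ln M$.

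Several ingredients come from earlier work. Stopping at once with some probability is the device of Polyanskiy, Poor and Verdú [5]. Abandoning a fraction of the messages, with an accompanying $\sqrt{n\ln n}$ term, occurs in coding under long-term power constraints [6]. Our Lemma 4 is a strong converse of Augustin's type [7], which we derive from a convexity theorem of Chen [8]. The adaptive strategies are versions of compressive binary search [9], [10] and of sequential scanning, as studied by Posner and Rumsey [11]. Adaptive lower bounds of order $V$ are known for fixed budgets [9], [12]. The main new step is the reduction to scheduling, in both directions.

*Notations:* Information is measured in nats, $D(\cdot\|\cdot)$ is relative entropy, and $\Phi$ is the standard normal distribution function. When the variance $s$ is understood, $\nu_0=\mathcal N(0,s)$, $\nu_1=\mathcal N(1,s)$ and $\nu_p=(1-p)\nu_0+p\nu_1$. The same symbols denote their densities. We set $I(p,0)=h(p)$.

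## II. Problem Setup

### A. Problem Formulation

The target $W$ is uniform on $\{1,\dots,M\}$. Given $S_n$, the noise in (1) is independent of $W$ and the past, and has variance $s_n=V|S_n|/M$.

A strategy may use a random seed $U$, independent of the target and the noise. It chooses $S_n$ as a function of $(U,Y^{n-1})$, stops at an almost surely finite stopping time $\tau\ge0$, and outputs a function $\hat W$ of $(U,Y^\tau)$. It is *$\epsilon$-reliable* if $\mathsf P(\hat W\ne W)\le\epsilon$. We write $\mathsf P_w$ for probability given $W=w$. An empty probe can be replaced by any probe whose outcome is ignored, so in converse proofs we assume $S_n\neq\emptyset$.

To *test* a set $r$ times means to probe it $r$ times and declare it positive if the average observation exceeds $1/2$. If the probe has noise variance $s$, the test errs with probability at most
$$e^{-r/(8s)}. \tag{3}$$

### B. Types of Search Strategies and Adaptivity Gain

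A strategy is *non-adaptive* if every $S_n$ depends on $U$ alone. As in [1], its stopping time may depend on the observations. A strategy is *deterministic* if it does not use $U$.

**Definition 1** (Adaptivity Gain [1]). Let $\tau^{NA}_\epsilon$ and $\tau^{A}_\epsilon$ be the infima of $\mathbb E\tau$ over $\epsilon$-reliable non-adaptive strategies and over all $\epsilon$-reliable strategies, respectively. The adaptivity gain is
$$G_\epsilon=\tau^{NA}_\epsilon-\tau^A_\epsilon .$$

For fixed $B$, the *non-adaptive target acquisition capacity* is $\lim_{\epsilon\to0}\lim_{\delta\to0}L/\tau_\epsilon^{NA}$.

## III. Preliminaries: Scheduling over a Gaussian Channel

The function $I(p,s)$ is concave in $p$, is at most $h(p)$, and is smooth for $0<p<1$, $s>0$. Its derivative in $1/s$ is half the minimum mean square error of estimating $X$, which is positive and non-increasing in $1/s$ [13]. Hence $\partial_sI<0$, and $sI(p,s)$ is non-decreasing in $s$. Also,
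$$I(p,s)=\frac p{2s}-D(\nu_p\|\nu_0),\qquad 0\le D(\nu_p\|\nu_0)\le p^2(e^{1/s}-1), \tag{4}$$
where the upper bound is the $\chi^2$ divergence.

It follows that $C(x)$ is strictly decreasing, $xC(x)$ is non-decreasing, and
$$\max\{2x,\,1/\ln2\}<1/C(x)\le2x+32. \tag{5}$$
For the last inequality, take $p=1/x$ in (4) when $x\ge8$. This gives $1/C(x)\le2x+16$, and monotonicity covers $x<8$.

**Definition 2** (Schedule). A *schedule for noise level $x>0$* consists of a measurable $p:(0,1)\times(0,\infty)\to[0,1]$ and a non-decreasing $T:(0,1)\to[0,\infty)$ such that
$$\int_0^{T(z)}I\big(p(z,t),\,x\bar p(t)\big)\,dt\ge1\quad\text{for almost every }z,\qquad \bar p(t)=\int_0^1p(z,t)\,dz .$$
Its *cost* is $\int_0^1T(z)\,dz$, and $\Gamma(x)$ is the infimum of the cost.

A *$k$-class schedule* is constant in $z$ on each of $k$ equal intervals, with values $p_i(t)$ and $T_i$. The infimum of the cost over these is $\Gamma_k(x)$.

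One may think of $z$ as a job that represents a class of locations. At time $t$ a fraction $p(z,t)$ of the class is probed. All classes contribute to the noise, and a job is complete when it has collected one unit of information. Clearly $\Gamma_1(x)=1/C(x)$.

**Proposition 1.** *For all $0<x\le x'$ and $k\ge1$:*

*(a) $\Gamma(x)\le\Gamma(x')\le(x'/x)\Gamma(x)$, and the same holds for $\Gamma_k$.*

*(b) $\Gamma(x)\le\Gamma_k(x)\le(1+1/k)^2\,\Gamma(x)$.*

*(c) $\displaystyle\frac1{2C(x)}\le\int_0^1\frac{dz}{C(zx)}\le\Gamma(x)<\frac1{C(x)}$.*

*(d) $x\le\Gamma(x)\le x+17\sqrt x+32$.*

The proof is in Appendix A.

Serving only a fraction $u$ of the locations lowers the noise level to $uV$. Accordingly, define
$$\psi_V(u)=u\,\Gamma(uV),\qquad\psi_V(0)=0,$$
and let $\Psi_V$ be the largest convex function below $\psi_V$ on $[0,1]$.

By (a), $(u/u')^2\psi_V(u')\le\psi_V(u)\le\psi_V(u')$ for $u<u'$. Thus
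$$0\le\psi_V(u')-\psi_V(u)\le2\Gamma(V)(u'-u)\le(4V+64)(u'-u). \tag{6}$$

## IV. Main Results

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are constants $c_\epsilon$ and $M_\epsilon$, depending only on $\epsilon$, such that for all $B,\delta,\sigma^2$ with $M\ge M_\epsilon$,*
$$\left|\,G_\epsilon-\Big(\Psi_V(1-\epsilon)-\frac{1-\epsilon}{\ln2}\Big)L\,\right|\le c_\epsilon(1+V)\sqrt L\,\ln L .$$
*The same bound holds for $|\tau_\epsilon^{NA}-\Psi_V(1-\epsilon)L|$.*

The theorem follows from Lemmas 1–3 below. It and the next corollary are proved in Appendix E.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $\sigma^2>0$.*

*(i) For fixed $B$,*
$$\lim_{\delta\to0}\frac{G_\epsilon}{L}=\Psi_V(1-\epsilon)-\frac{1-\epsilon}{\ln 2}>0 .$$
*The non-adaptive target acquisition capacity is $1/\Gamma(V)$. Its ratio to $C(V)$ lies in $(1,2]$ and tends to $2$ as $V\to\infty$.*

*(ii) If $B\to\infty$ and $B/\delta\to\infty$ in any manner, then $G_\epsilon/(VL)\to(1-\epsilon)^2$.*

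**Remark 1.** Since $\Psi_V(1-\epsilon)\le(1-\epsilon)\Gamma(V)<(1-\epsilon)/C(V)$, variable length strategies violate (2) for every $V$ and $\epsilon$ once $M$ is large.

Corollary 2 of [1] is obtained from Theorem 1 of [1] by letting its slack parameter tend to zero. In our units it asserts that the limits in (i) and (ii) are at least $(1-\epsilon)/C(V)-1/\ln2$ and $1-\epsilon$. The first assertion fails for every $V$ when $\epsilon$ is small, and the second fails for every $\epsilon$. The bound of [1] must therefore be restricted to fixed length non-adaptive strategies, for which (2) is valid. Theorem 1 gives the gain as it is defined in [1].

### A. Converse: Non-Adaptive Search Strategies

In Lemmas 1–3, $c$ is an absolute constant and $M$ exceeds an absolute constant.

**Lemma 1.** *Every deterministic non-adaptive strategy with $\mathsf P(\hat W=W)=u$ satisfies*
$$\mathbb E\tau\ge L\psi_V(u)-c(1+V)\sqrt{L\ln L}.$$

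The proof is in Appendix B. We sort the locations by the first time at which they have an appreciable chance of being correctly declared, and cut the sorted list into classes. A strong converse for each class shows that the probes form a schedule.

### B. Achievability: Non-Adaptive Search Strategy

Suppose that $V\le2L$ and $u\ge4/L$. Larger $V$ will be handled by repeating probes. Set
$$k=\lceil\sqrt L\rceil,\quad N=\lceil L^3\rceil,\quad b=N\Big\lfloor\frac{uM}{kN}\Big\rfloor,\quad\Lambda=L+3\sqrt L\ln L .$$
Choose disjoint classes $A_1,\dots,A_k$ of $b$ locations each. By Proposition 1(b), there is a $k$-class schedule for $uV$ with cost at most $(1+1/k)^3\Gamma(uV)$. Let $n_i=\lceil\Lambda T_i\rceil$.

*1) First Stage (Choosing the Stopping Time).* Test each class $\lceil32(V/k)\ln L\rceil$ times. Unless exactly one class is positive, stop and guess.

*2) Second Stage (Scheduled Fixed Composition Code).* The following probes are drawn in advance, independently for $m=1,\dots,n_k$. Draw $t_m$ uniformly from $((m-1)/\Lambda,m/\Lambda)$ and set $q_{i,m}=\lfloor Np_i(t_m)\rfloor/N$. The $m$-th probe is the union over $i$ of a uniformly random subset of $A_i$ of size $q_{i,m}b$.

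If $A_i$ was the positive class, stop after $n_i$ of these probes and output the location in $A_i$ with the largest second-stage likelihood. The probes do not depend on the outcome of the first stage.

**Lemma 2.** *For every $V>0$ and $u\in[0,1]$ there is a deterministic non-adaptive strategy with*
$$\mathsf P(\hat W=W)\ge u-4/L,\qquad\mathbb E\tau\le L\psi_V(u)+c(1+V)\sqrt L\ln L .$$

The proof is in Appendix C.

### C. Converse and Achievability: Adaptive Search Strategies

**Lemma 3.** *For $1/L\le\epsilon<1$,*
$$(1-\epsilon)\log_2M-1\le\tau_\epsilon^A\le(1-\epsilon)\log_2M+c(1+V)\ln L .$$

The argument is standard and is given in Appendix D.

## V. Extensions and Generalizations

### A. The Scheduling Problem at High Noise

Let $c_0=\min_{s>0}s^2(e^{1/s}-1)\approx1.544$, and let $s_0$ attain the minimum.

**Theorem 2.** *As $x\to\infty$,*
$$\Gamma(x)=x+\tfrac{16}9\sqrt{c_0x}+o(\sqrt x).$$

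The proof is in Appendix F. The schedule attaining this expansion sweeps a triangular probing profile across the region while keeping the noise variance at most $s_0$.

Together with Proposition 1(d), the theorem gives
$$\psi_V(u)=u^2V+\tfrac{16}9u^{3/2}\sqrt{c_0V}+o(\sqrt V)$$
uniformly in $u\in[0,1]$. The two explicit terms are convex in $u$, so $\Psi_V$ has the same expansion.

### B. The Second-Order Gain for a Widening Region

**Theorem 3.** *Fix $\delta$, $\sigma^2$ and $\epsilon\in(0,1)$. As $B\to\infty$,*
$$\tau^{NA}_\epsilon=(1-\epsilon)^2V\Big(L+\sqrt{2L\ln L}+o(\sqrt L)\Big),\qquad\tau^A_\epsilon=(2+o(1))(1-\epsilon)V .$$
*Hence $G_\epsilon$ has the same expansion as $\tau_\epsilon^{NA}$, and $\tau_\epsilon^{NA}/\tau_\epsilon^A\sim\frac{1-\epsilon}2L$.*

The proof is in Appendix G.

**Remark 2.** By Theorem 3 and Proposition 1(d), the remainder in Theorem 1 cannot be reduced by more than a factor of order $\sqrt{\ln L}$. Theorem 3 also gives $\tau_\epsilon^A/M\to2(1-\epsilon)\delta\sigma^2$, correcting the value $0$ stated in [1, Corollary 2].

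## VI. Conclusion and Future Work

Non-adaptive search with a stopping rule is, to first order, a problem of minimizing mean completion time. This determines the leading term of the adaptivity gain at every noise level. We do not know whether $\psi_V$ is always convex, which would make the envelope $\Psi_V$ unnecessary. The second-order term for fixed $B$ also remains open.

## Appendix

### A. Proof of Proposition 1

(a) A schedule for $x'$ is also one for $x$. Conversely, $I(p,x'\bar p)\ge(x/x')I(p,x\bar p)$, so slowing a schedule for $x$ by the factor $x'/x$ gives one for $x'$.

(b) Take any schedule for $x$. Let $J\subset(0,1)$ be an interval with right endpoint $z<1$, and let $p_J(t)$ be the mean of $p(\cdot,t)$ over $J$. Concavity of $I$ and monotonicity of $T$ give
$$\int_0^{T(z)}I(p_J(t),x\bar p(t))\,dt\ge1. \tag{7}$$
Apply this to $J_i=(\frac{i-1}{k+1},\frac i{k+1}]$ for $i\le k$. Since
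$$x\bar p\ge\frac{kx}{k+1}\cdot\frac1k\sum_{i\le k}p_{J_i},$$
we obtain a $k$-class schedule for $kx/(k+1)$. Its cost is $\frac1k\sum_{i\le k}T(\frac i{k+1})\le\frac{k+1}k\int_0^1T$. Now use (a).

(c) For $J=(0,z]$ we have $x\bar p\ge zx\,p_J$. So (7) gives $T(z)\ge1/C(zx)\ge z/C(x)$. Integration proves the lower bounds.

For the strict upper bound, let $p^*\in(0,1)$ attain $C=C(x)$. Stationarity gives
$$\beta:=\partial_pI(p^*,p^*x)=-x\,\partial_sI(p^*,p^*x)>0 .$$
Use two classes, initially with $p_1=p^*+\eta$ and $p_2=p^*-\eta$. The noise variance is $p^*x$, so class 1 is complete at time $1/C-\beta\eta/C^2+O(\eta^2)$. At that time class 2 lacks $2\beta\eta/C+O(\eta^2)$ units of information. Serve it alone, at rate $C(x/2)>C$. The cost is
$$\frac1C-\frac{\beta\eta}C\Big(\frac1C-\frac1{C(x/2)}\Big)+O(\eta^2),$$
which is below $1/C$ for small $\eta>0$.

(d) The lower bound follows from (c) and (5). For the upper bound, serve $k$ classes one after another, each for time $1/C(x/k)$. By (5) the cost is at most $(k+1)(x/k+16)$. Take $k=\lceil\sqrt x\rceil$. ∎

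### B. Proof of Lemma 1

We use the following result of Chen [8, Theorem 1]. Let $\xi$ be a standard Gaussian vector, and let $F$ be convex with $\mathbb Ee^{\lambda F(\xi)}<\infty$ for all $\lambda>0$. Then
$$\phi(\lambda)=\lambda^{-1}\ln\mathbb Ee^{\lambda F(\xi)},\qquad\phi(0)=\mathbb EF(\xi),$$
is convex on $\mathbb R$.

**Lemma 4.** *Fix probes $S_1,\dots,S_n$ and a nonempty set $A$ of locations, and let $p_m=|S_m\cap A|/|A|$. Suppose there are disjoint measurable sets $E_w\subset\mathbb R^n$ with $\mathsf P_w(Y^n\in E_w)\ge\eta>0$ for all $w\in A$. Then for every $\lambda>0$,*
$$\ln|A|\le(1+\lambda)\sum_{m\le n}I(p_m,s_m)+\Big(1+\frac1\lambda\Big)\ln\frac1\eta .$$

*Proof.* Let $Q$ be the product of the mixtures $\nu_{p_m}$ with noise variances $s_m$. Regard $\mathsf P_w$ as the law of $Y^n$. Put $F_w=\ln(dQ/d\mathsf P_w)$ and $K_w=D(\mathsf P_w\|Q)$.

The function $F_w$ is a sum of terms $\ln(\alpha+(1-\alpha)e^{f(y_m)})$ with $\alpha\in[0,1]$ and $f$ affine. It is therefore convex and Lipschitz, and Chen's theorem applies under the Gaussian law $\mathsf P_w$. Here $\phi(1)=0$ and $\phi(0)=-K_w$. Convexity gives $\phi(-\lambda)\ge-(1+\lambda)K_w$, that is,
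$$\mathbb E_we^{-\lambda F_w}\le e^{\lambda(1+\lambda)K_w}.$$
By Hölder's inequality,
$$\eta\le\mathbb E_w\Big[(\mathbf 1_{E_w}e^{F_w})^{\frac\lambda{1+\lambda}}(e^{-\lambda F_w})^{\frac1{1+\lambda}}\Big]\le Q(E_w)^{\frac\lambda{1+\lambda}}e^{\lambda K_w}.$$
Thus $-\ln Q(E_w)\le(1+\lambda)K_w+(1+1/\lambda)\ln(1/\eta)$.

Average over $w\in A$. By disjointness and Jensen's inequality, the left side averages to at least $\ln|A|$. The average of $K_w$ is $\sum_mI(p_m,s_m)$. ∎

To prove Lemma 1, let $\eta=L^{-1/2}$. If $u<5\eta$, the claim follows from (6) and $\mathbb E\tau\ge0$. Otherwise set
$$b=\lceil\eta M\rceil\le2\eta M,\qquad k=\lfloor(u-\eta)M/b\rfloor-1\ge1,\qquad u'=kb/M\in[u-5\eta,u].$$

Let $\pi_w=\mathsf P_w(\hat W=w)$. For each $w$ with $\pi_w>\eta$, define
$$n_w=\min\{n:\mathsf P_w(\tau\le n,\ \hat W=w)\ge\eta\}.$$
By minimality, $\mathsf P_w(\tau\ge n_w)\ge\pi_w-\eta$. Hence
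$$M\,\mathbb E\tau\ge\sum_{w:\,\pi_w>\eta}(\pi_w-\eta)\,n_w .$$
The weights are at most $1$, and their total is at least $(u-\eta)M\ge(k+1)b$. So the right side is at least the sum of the $(k+1)b$ smallest values $n_w$.

Split the corresponding locations, in increasing order of $n_w$, into classes $A_1,\dots,A_{k+1}$ of size $b$. Let $N_i=\max_{w\in A_i}n_w$. Every $w\in A_{i+1}$ has $n_w\ge N_i$, so
$$\mathbb E\tau\ge\frac bM\sum_{i\le k}N_i=\frac{u'}k\sum_{i\le k}N_i. \tag{8}$$

Apply Lemma 4 to $A_i$, with $n=N_i$, $E_w=\{\tau\le N_i,\hat W=w\}$ and $\lambda=\sqrt{(\ln L)/L}$. With $p_{i,m}=|S_m\cap A_i|/b$, it gives
$$\sum_{m\le N_i}I(p_{i,m},s_m)\ge L':=\frac{\ln b-(1+1/\lambda)\ln(1/\eta)}{1+\lambda}=L-O(\sqrt{L\ln L}).$$
The classes are disjoint, so $s_m\ge u'V\cdot\frac1k\sum_{i\le k}p_{i,m}$. Therefore $p_i(t)=p_{i,\lceil L't\rceil}$ and $T_i=N_i/L'$ form a $k$-class schedule for $u'V$. By (8), $\mathbb E\tau\ge L'\psi_V(u')$. The lemma now follows from (6). ∎

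### C. Proof of Lemma 2

If $u<4/L$, stop at once. Assume $u\ge4/L$.

*1) The case $V\le2L$.* Use the strategy of Section IV-B. The schedule has cost $O(L)$, so $T_k=O(L^{3/2})$ and $n_k=O(L^{5/2})$. For large $M$ we also have $b\ge\sqrt M$. The first stage takes at most $k+32V\ln L$ measurements. By (3), all its tests are correct except with probability $kL^{-4}\le L^{-3}$.

For the second stage, fix $W=w\in A_i$ and average over the random probes. Given $t_m$, the noise variance is determined and satisfies
$$s_m=\frac{Vb}M\sum_jq_{j,m}\le uV\bar p(t_m).$$
The function $I(\cdot,s)$ is concave and vanishes at $0$, hence is subadditive. Rounding $p_i(t_m)$ down therefore loses at most $h(1/N)$, and
$$\sum_{m\le n_i}\mathbb E\,I(q_{i,m},s_m)\ge\Lambda-n_kh(1/N)\ge\Lambda-1. \tag{9}$$

For $w'\in A_i$, let $X_{w',m}$ indicate that $w'$ lies in the $m$-th probe. Define
$$R_{w',m}=\frac{\nu_{q_{i,m}}(Y_m)}{\nu_{X_{w',m}}(Y_m)},\qquad\imath_{w'}=-\sum_{m\le n_i}\ln R_{w',m},$$
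with $R_{w',m}=1$ when $q_{i,m}\in\{0,1\}$. The terms are independent over $m$, and the decoder maximizes $\imath_{w'}$. Put $\gamma=L+\ln L$.

For the true location, $R=R_{w,m}$ satisfies
$$R\ge1/N,\qquad\mathbb ER=1,\qquad\mathbb E[-\ln R]=\mathbb E\,I(q_{i,m},s_m).$$
Let $\chi(z)=e^z-1-z$ and $K=1+\frac12\ln N$. For $0<\lambda\le1$ and $z\ge-\ln N$,
$$\chi(\lambda z)\le\lambda^2K\chi(z).$$
For $z\ge0$ this follows from the power series. For $z<0$ it follows from $z^2/(2+|z|)\le\chi(z)\le z^2/2$. Since $\mathbb E\chi(\ln R)=\mathbb E[-\ln R]$, we get
$$\mathbb ER^\lambda\le1-\lambda(1-\lambda K)\,\mathbb E\,I(q_{i,m},s_m).$$
Take $\lambda=L^{-1/2}$. Markov's inequality and (9) give
$$\mathsf P_w(\imath_w\le\gamma)\le e^{\lambda\gamma-\lambda(1-\lambda K)(\Lambda-1)}=O(L^{-3/2})\le1/L .$$

Now take $w'\ne w$ in $A_i$. Given $t_m$, conditioning further on $(X_{w,m},Y_m)$ increases the probability of either value of $X_{w',m}$ by a factor at most $b/(b-1)$. Thus $\mathbb E[1/R_{w',m}]\le b/(b-1)$, and
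$$\mathbb Ee^{\imath_{w'}}\le\big(b/(b-1)\big)^{n_k}\le2 .$$
So some such $w'$ has $\imath_{w'}>\gamma$ with probability at most $2be^{-\gamma}\le2/L$.

Decoding within the correct class therefore errs with probability at most $3/L$. Fix a realization of the probes for which this holds on average over the $kb$ served locations. The resulting deterministic strategy succeeds with probability at least
$$(kb/M)(1-3/L)-L^{-3}\ge u-4/L .$$
Moreover,
$$\mathbb E\tau\le k+32V\ln L+\frac bM\sum_in_i+L^{-3}n_k\le\Lambda(1+1/k)^3\psi_V(u)+O(\sqrt L+V\ln L).$$
Since $\psi_V(u)\le2V+32$, this is the required bound.

*2) The case $V>2L$.* Let $r=\lfloor V/L\rfloor$ and $V'=V/r\in[L,2L]$. Repeating each probe $r$ times and averaging simulates the problem with parameter $V'$. By Proposition 1(d),
$$r\psi_{V'}(u)\le u^2V+r(17\sqrt{V'}+32)\le\psi_V(u)+49V/\sqrt L .$$
Also $r(1+V')\le2V$. The claim follows from the first case. ∎

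### D. Proof of Lemma 3

Each observation is the output of a binary input channel. The posterior entropy of $W$ therefore falls by at most $\ln2$ per measurement in conditional expectation. By Fano's inequality its mean at time $\tau$ is at most $\epsilon L+\ln2$. Optional stopping gives the lower bound.

For the upper bound use bisection. Before round $j$ there are $m\le\lceil M2^{1-j}\rceil$ candidates. If $m\ge2$, select $\lfloor m/2\rfloor\le M2^{1-j}$ of them. Test this set $\lceil16V2^{-j}\ln(2^jL)\rceil$ times. Keep it if it is positive, and otherwise keep the remaining candidates.

By (3) the total error probability is at most $1/L$. The number of measurements is at most
$$\lceil\log_2M\rceil+16V\ln(4L). \tag{10}$$
Run this procedure with probability $(1-\epsilon)/(1-1/L)\le1-\epsilon+1/L$, and otherwise stop at once. ∎

### E. Proofs of Theorem 1 and Corollary 1

Given the seed, a non-adaptive strategy is deterministic, with some success probability $u(U)$. The function $\Psi_V$ is convex, non-negative and zero at $0$, hence non-decreasing. For an $\epsilon$-reliable strategy, Jensen's inequality gives $\mathbb E\psi_V(u(U))\ge\Psi_V(1-\epsilon)$. Averaging Lemma 1 proves the lower bound on $\tau_\epsilon^{NA}$.

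Since $\psi_V$ is continuous, there is a random variable $u\in[0,1]$, taking at most two values, with $\mathbb Eu=1-\epsilon$ and $\mathbb E\psi_V(u)=\Psi_V(1-\epsilon)$. With probability $4/(\epsilon L)$, independently, replace $u$ by $1$. Then run the strategy of Lemma 2 for $u$.

The replacement raises $\mathbb Eu$ by $4/L$, so this strategy is $\epsilon$-reliable. It raises $L\,\mathbb E\psi_V(u)$ by at most $4(2V+32)/\epsilon$. This proves the upper bound on $\tau_\epsilon^{NA}$. Subtracting the estimate of Lemma 3 completes the proof of Theorem 1.

For the corollary, Proposition 1(c) shows that $\psi_V(u)\ge\int_0^udz/C(zV)$. The right side is convex in $u$, so it also bounds $\Psi_V(u)$ from below. By (5) it exceeds $u/\ln2$ for $u>0$, which gives the positivity in (i).

By (6), $(1-2\epsilon)\Gamma(V)\le\Psi_V(1-\epsilon)\le\Gamma(V)$, so the capacity is $1/\Gamma(V)$. The claims about its ratio to $C(V)$ follow from Proposition 1(c), (d) and (5).

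Finally, Proposition 1(d) gives $u^2V\le\Psi_V(u)\le u^2V+17\sqrt V+32$, which proves (ii). ∎

### F. Proof of Theorem 2

*1) Expansion of $C$.* For $z\ge-1$ we have $|(1+z)\ln(1+z)-z-z^2/2|\le|z|^3$. Apply this to $z=p(\nu_1/\nu_0-1)$ and integrate against $\nu_0$. Uniformly for $s$ in compact subsets of $(0,\infty)$,
$$D(\nu_p\|\nu_0)=\tfrac12p^2(e^{1/s}-1)+O(p^3). \tag{11}$$
We claim that, as $y\to\infty$,
$$C(y)=\frac1{2y}-\frac{c_0+o(1)}{2y^2}. \tag{12}$$

Let $p$ attain $C(y)$, and put $s=py$ and $D=D(\nu_p\|\nu_0)$. By (4), $C(y)=1/(2y)-D$. Comparison with the choice $p=s_0/y$ gives $y^2D\le c_0/2+o(1)$. By (11), it suffices to show that $s$ stays in a compact subset of $(0,\infty)$.

The Donsker–Varadhan inequality with a linear test function gives $D\ge p^2/(2s)$. So $y^2D\ge s/2$, and $s$ is bounded above. Next, $h(s/y)\ge C(y)\sim1/(2y)$ forces $ys\to\infty$.

Suppose $s\to0$ along a subsequence. The set $E=[1,\infty)$ has $\nu_1(E)=1/2$ and, eventually, $\nu_0(E)\le s^3\le1/4$. Relative entropy dominates squared Hellinger distance, so
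$$y^2D\ge y^2\Big(\sqrt{\nu_p(E)}-\sqrt{\nu_0(E)}\Big)^2\ge\frac{y^2p^2}{64(p+s^3)}=\frac1{64(1/(ys)+s)}\to\infty .$$
This contradiction proves (12).

For the rest of the proof, index jobs by $y\in(0,x)$ instead of $(0,1)$. The noise variance is then $s(t)=\int_0^xp(y,t)\,dy$, and $x\Gamma(x)$ is the infimum of $\int_0^xT(y)\,dy$.

*2) Lower bound.* Let $r(y,t)=p(y,t)/(2s(t))$, with $r=0$ when $s(t)=0$. Then $\int_0^xr\,dy\le1/2$. Define $g(r)=C(1/(2r))$ and $g(0)=0$. Since $I(p,s)\le C(s/p)$ for $p,s>0$, almost every job satisfies $\int_0^{T}g(r)\,dt\ge1$.

Fix $0<c<c_0$ and $0<\kappa<\frac23\sqrt{8c}$. The ratio $g(r)/r$ is non-increasing. So by (12) there is $r_0>0$ with
$$g(r)\le r-2cr\min\{r,r_0\}\qquad\text{for all }r\ge0 .$$
Put $\Theta=2x+\kappa\sqrt{2x}$, and define a multiplier $\mu(t)\ge0$ by $\mu+\kappa\sqrt\mu=(\Theta-t)_+$. We show that almost every job satisfies
$$T+\int_0^T\mu r\,dt\ge\Theta-O(1), \tag{13}$$
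with a constant depending only on $c$ and $\kappa$.

Let $m=\mu(T)$ and let $m_0$ be a large constant. If $m\le m_0$, then $T\ge\Theta-m_0-\kappa\sqrt{m_0}$, and (13) holds.

Otherwise set $a=\sqrt{8cm}$ and $\beta=(1+\kappa/(2\sqrt m))^{-1}$. Differentiating the definition of $\mu$ shows that $\mu(T-t)\ge m+\beta t$ for $0\le t\le T$. For large $m_0$ we have $a\le2cmr_0$. Hence, for all $r,t\ge0$,
$$(m+a)g(r)-(m+\beta t)r\le(a-\beta t)r-2cmr\min\{r,r_0\}\le\frac{(a-\beta t)_+^2}{a^2}.$$
Substitute $r=r(y,T-t)$ and integrate over $0\le t\le T$. For large $m_0$ this gives
$$\int_0^T\mu r\,dt\ge m+a-\frac a{3\beta}\ge m+\kappa\sqrt m=\Theta-T,$$
which proves (13).

Now integrate (13) over the jobs. Since $\int_0^\infty\mu\,dt=2x^2+\frac\kappa3(2x)^{3/2}$,
$$\int_0^xT\,dy\ge x\Theta-\frac12\int_0^\infty\mu\,dt-O(x)=x^2+\frac{2\sqrt2}3\kappa x^{3/2}-O(x).$$
Letting $c\to c_0$ and $\kappa\to\frac23\sqrt{8c_0}$ gives the constant $\frac{16}9\sqrt{c_0}$.

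*3) Upper bound.* Fix $\vartheta\in(0,1/2)$ and let $x\to\infty$. Set
$$a(y)=2\sqrt{c_0(x-y+\vartheta x)},\qquad a_0=a(0).$$
Let $e(y)=(1+\vartheta)\,4c_0/(3a(y))$ on $[a_0,x-a_0]$, and let $e(y)$ be $1/\vartheta$ times this expression elsewhere. For a sweep position $z\in[-a_0,x]$, define
$$\omega(y,z)=\frac{2(1+e(y))}{a(y)}\Big(1-\frac{y-z}{a(y)}\Big)_+\mathbf 1\{z\le y\},\qquad\Omega(z)=\max\Big\{\vartheta,\int_0^x\omega(y,z)\,dy\Big\}.$$
Then $\int\omega\,dz=1+e(y)$ and $\int\omega^2dz=(1+o(1))\,4/(3a(y))$. The function $a$ is of order $\sqrt x$ and changes by $O(1)$ over a distance $a_0$. Hence $\int_0^x\omega(y,z)\,dy=1+o(1)$ uniformly for $z\in[0,x-a_0]$.

Define
$$t(z)=2\int_{-a_0}^z\Omega,\qquad p(y,t(z))=s_0\,\omega(y,z)/\Omega(z),\qquad T(y)=t(y).$$
Here $p=O(x^{-1/2})$, and the noise variance is at most $s_0$. By (4) and (11), job $y$ collects at least
$$\int2\Omega\,I(s_0\omega/\Omega,s_0)\,dz=1+e(y)-(c_0+o(1))\int\frac{\omega^2}\Omega\,dz\ge1 .$$
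The last step uses $\Omega=1+o(1)$ on the support of $\omega(y,\cdot)$ when $y\in[a_0,x-a_0]$, and $\Omega\ge\vartheta$ otherwise. So this is a schedule.

In $\int_{-a_0}^y\Omega$, jobs $y'\le y$ contribute $\int_0^y(1+e)$. Jobs $y'>y$ contribute
$$\int_y^x(1+e(y'))\Big(1-\frac{y'-y}{a(y')}\Big)_+^2dy'\le\big(\tfrac13+o(1)\big)a(y).$$
The floor $\vartheta$ adds at most $2\vartheta a_0$. Therefore
$$\int_0^xT\,dy\le x^2+\int_0^x\Big[2(x-y)e(y)+\big(\tfrac23+o(1)\big)a(y)\Big]dy+4\vartheta a_0x .$$
On $[a_0,x-a_0]$ we have $2(x-y)e(y)\le\frac23(1+\vartheta)a(y)$. The remaining $y$ contribute $O(x)$ to the integral. Finally, $\int_0^xa\le\frac43\sqrt{c_0}\,((1+\vartheta)x)^{3/2}$. Letting $x\to\infty$ and then $\vartheta\to0$ gives the matching constant $\frac{16}9\sqrt{c_0}$. ∎

### G. Proof of Theorem 3

Write $v=\delta\sigma^2$, so that $V=vM$.

*1) Non-adaptive converse.* Define
$$\theta(\ell)=\inf_{d>0}\frac d{\Phi((d-\ell)/\sqrt{2d})}.$$
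Fix $\alpha>0$ and let $d_*=\ell+\sqrt{2\ell}(\sqrt{\ln\ell}-\alpha)$. For large $\ell$ the ratio is at least $d_*$ in each of four ranges:

- If $d\le2\ell/3$, Chebyshev's inequality shows that it is at least $\ell^2/18$.
- If $2\ell/3\le d\le\ell$, it is at least $2d\ge4\ell/3$.
- If $\ell\le d\le d_*$, it is at least $\ell+\ell\,\Phi(\alpha-\sqrt{\ln\ell})$. The last term has order $\sqrt{\ell/\ln\ell}\;e^{\alpha\sqrt{\ln\ell}}$, so it eventually exceeds $\sqrt{2\ell\ln\ell}$.
- If $d\ge d_*$, it is at least $d$.

Thus $\theta(\ell)\ge\ell+\sqrt{2\ell\ln\ell}-o(\sqrt\ell)$.

Fix the seed and a time $n$, and put $\ell=L-\ln L$. Let $\mathsf P_\emptyset$ be the law of $Y^n$ with no target. Under $\mathsf P_w$, the log-likelihood ratio against $\mathsf P_\emptyset$ is $\mathcal N(d_w,2d_w)$, where
$$d_w=\sum_{m\le n}\frac{\mathbf 1\{w\in S_m\}}{2s_m},\qquad\frac1M\sum_wd_w=\frac n{2V}.$$
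Let $E_w=\{\tau\le n,\hat W=w\}$. Splitting according to whether the log-likelihood ratio exceeds $\ell$ gives
$$\mathsf P_w(E_w)\le d_w/\theta(\ell)+e^\ell\,\mathsf P_\emptyset(E_w).$$
The events $E_w$ are disjoint. Averaging over $w$ and the seed yields
$$\mathsf P(\tau\le n,\ \hat W=W)\le\frac n{2V\theta(\ell)}+\frac1L .$$
So $\mathsf P(\tau>t)\ge1-\epsilon-1/L-t/(2V\theta(\ell))$ for all $t\ge0$. Integrating the positive part gives $\mathbb E\tau\ge(1-\epsilon-1/L)^2V\theta(\ell)$, as required.

*2) Non-adaptive achievability.* Now put $\ell=L+\ln L$, $r=\lceil2v(\ell+\sqrt{2\ell\ln\ell})\rceil$ and $d=r/(2v)$. Test a fixed set $A$ of locations $\lceil8V\ln L\rceil$ times, and stop if it is negative. Otherwise probe the locations of $A$ singly, in a fixed order, $r$ times each. Stop at the first one whose log-likelihood ratio over its $r$ probes exceeds $\ell$, and declare it.

The initial test errs with probability at most $1/L$. Some empty location passes with probability at most $Me^{-\ell}=1/L$. The target's location fails with probability
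$$\Phi\big(-(d-\ell)/\sqrt{2d}\big)=O\big((L\ln L)^{-1/2}\big),$$
because $(d-\ell)^2/(2d)=\ln\ell+o(1)$.

Let $\zeta=o(L^{-1/2})$ be the sum of these three bounds, and take $|A|=\lceil(1-\epsilon+\zeta)M\rceil$. The strategy is $\epsilon$-reliable, and
$$\mathbb E\tau\le\lceil8V\ln L\rceil+r\frac{|A|(|A|+1)}{2M}+\zeta rM=(1-\epsilon)^2Vd+o(V\sqrt L).$$
Since $d=L+\sqrt{2L\ln L}+o(\sqrt L)$, this matches the converse.

*3) Adaptive converse.* Let $\rho_n$ be the posterior of $W$, and let $g_n=M(\prod_w\rho_n(w))^{1/M}$. Then $g_0=1$ and $g_n\le1$. If the next probe covers a fraction $q$ of the locations, Bayes' rule gives
$$\mathbb E[g_{n+1}\mid U,Y^n]=g_n\int\nu_1^q\nu_0^{1-q}=g_ne^{-(1-q)/(2V)}\ge g_n-\frac1{2V}.$$
By optional stopping, $\mathbb E\tau\ge2V(1-\mathbb Eg_\tau)$.

Apply the arithmetic–geometric mean inequality after dividing the factor $\rho_\tau(\hat W)$ by $M$. It gives
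$$g_\tau\le M^{1/M}\big(1/M+1-\rho_\tau(\hat W)\big).$$
Hence $\mathbb Eg_\tau\le\epsilon+o(1)$.

*4) Adaptive achievability.* Divide the locations into $k=\lceil\sqrt M\rceil$ blocks of size at most $\lceil M/k\rceil$. By adding artificial noise, assume that every block has noise variance $s=v\lceil M/k\rceil$. Then $s\to\infty$ and $ks\sim V$.

Fix $a>0$. In each round, choose a block uniformly at random. Probe it until the round's log-likelihood ratio for "target present" leaves $(-a,L)$. Accept the block on an upper exit, and otherwise start a new round.

The increments are $\mathcal N(\pm1/(2s),1/s)$. The mean excess of a normal variable over a threshold, given that it exceeds the threshold, decreases with the threshold. So the mean overshoot is $O(s^{-1/2})$. By Wald's identity, a round has mean length at most $2s(a+o(1))$ on an empty block and $2s(L+o(1))$ on the target's block. Since $L/k\to0$, its overall mean length is at most $2s(a+o(1))$.

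By change of measure, the target's block is rejected with probability at most $e^{-a}$, and an empty block is accepted with probability at most $1/M$. The mean number of rounds is therefore at most $k/(1-e^{-a})$, and the accepted block is wrong with probability $o(1)$. By Wald's identity again, the mean total length is at most
$$(2+o(1))\,V\frac a{1-e^{-a}} .$$

Bisection within the accepted block, as in (10), adds $O(L+s\ln L)=o(V)$ measurements and $o(1)$ error probability. Run the whole procedure with a probability $1-\epsilon+o(1)$ chosen to make it $\epsilon$-reliable, and otherwise stop at once. Letting $B\to\infty$ and then $a\to0$ completes the proof. ∎
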